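# Worst-Case Mean Squared Error of Kernel-Based Empirical Bayes Estimators: A Doubling Law and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess mean squared error (MSE) compares an empirical Bayes estimator with maximum likelihood at one fixed system. We determine how much empirical Bayes can lose over all systems. We consider linear regression with Gaussian noise of known variance, a kernel family with a free scale and a positive definite member, and global maximization of the marginal likelihood. Errors are measured on the predicted outputs, in units where maximum likelihood has MSE $n$, the model order. For every such family and every full-rank design, the worst-case MSE is within absolute constant factors of $n+\Lambda$, where $\Lambda$ is a volume doubling constant. For semialgebraic families, fixed $n$ and a positive definite limiting Gram matrix, the worst case over a ball is either bounded in the sample size $N$ or asymptotic to $\kappa\log N$ with $0<\kappa\le n-1$. For four standard kernels with unrestricted hyper-parameters and $n\ge3$, we find $\kappa=(n-2)/2$. For three of them, with a compact range of decay rates and subexponentially conditioned designs, the worst case over all systems is asymptotic to an explicit multiple of $n^2$.

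**Index Terms.** Empirical Bayes estimators, worst-case mean squared error, marginal likelihood, kernel design.

## I. Introduction

Kernel-based regularization estimates an impulse response by its posterior mean under a Gaussian prior [2], [3]. The prior covariance is usually chosen from a family by maximizing the marginal likelihood, which gives an empirical Bayes (EB) estimator. The robustness and large-sample limits of this choice are studied in [4], [5], and for general priors in [6], [7].

Ju, Wahlberg and Hjalmarsson [1] exhibited a system for which the EB estimator has about 1.5 times the mean squared error (MSE) of the maximum likelihood (ML) estimator. To explain it, they introduced the excess MSE (XMSE), the limit of $N^2$ times the difference of the two MSEs. The XMSE has since been used to design Bayes estimators [8] and mixtures of EB and ML estimators [9]. These expansions hold at a fixed system. Those for marginal likelihood tuning in [1], [8] also assume a compact hyper-parameter set.

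Pointwise expansions can hide a large maximal risk. Consistent model selection and sparse estimation force the scaled maximal risk to diverge [10], [11]. In nonparametric sequence models, EB tuning can be suboptimal [12] and can be misled by signals with long gaps [13]. Our examples borrow both mechanisms. Those works do not say which kernel families have a bounded worst-case MSE, or how large it is for a general family, and we know of no earlier result that does.

In this paper, we answer both questions for Gaussian linear regression with known noise variance. The kernel family has a free scale and a positive definite member, and the MSE is normalized so that ML has MSE $n$. The answers show how far the comparison in [1] can be made uniform in the system. Our contributions are:

1. For every such family and every full-rank design, we bound the worst-case MSE above and below, up to constant factors, in terms of a doubling constant.
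2. For semialgebraic families of fixed order, with a positive definite limiting Gram matrix, we prove that the worst case over a ball is bounded or asymptotic to $\kappa\log N$. The largest possible index $\kappa$ is $n-1$.
3. We obtain $\kappa=(n-2)/2$ for the unrestricted diagonal (DI), tuned/correlated (TC), diagonal/correlated (DC) and stable spline (SS) kernels with $n\ge3$. For DI, TC and SS with a compact range of decay rates and subexponentially conditioned designs, we find the leading term as $n\to\infty$.

Section II sets up the problem. Section III treats general families and Section IV the standard kernels. Section V concludes, and Appendix A contains the proofs.

**Notation.** The Euclidean norm is $\|\cdot\|$, the $k$th unit vector is $e_k$, and the vector of ones is $\mathbf 1$. The positive part $x^+=\max(x,0)$ is applied entrywise to vectors. The positive semidefinite order is $\preceq$, and $A\asymp B$ means $C^{-1}B\preceq A\preceq CB$. The constant $C$ may change from line to line.

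## II. Empirical Bayes Estimation and Its Worst Case

Write the finite impulse response model of order $n$ as
$$Y=\Phi\theta_0+E,\qquad \Phi\in\mathbb R^{N\times n}.$$
The Toeplitz structure of $\Phi$ will not be needed.

**Assumption 1.** The matrix $\Phi$ is deterministic with rank $n$, and $E\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma^2>0$ known.

The ML estimator then satisfies $\hat\theta^{\rm ML}\sim\mathcal N(\theta_0,V)$, where $V=\sigma^2(\Phi^\top\Phi)^{-1}$.

### A. Kernel families and estimators

**Assumption 2.** The kernel family $\mathcal P$ consists of positive semidefinite $n\times n$ matrices, at least one of them positive definite. If $P\in\mathcal P$ and $c>0$, then $cP\in\mathcal P$.

The standard examples [2], [3] have entries
$$
\begin{aligned}
&\text{DI: } c\gamma^k\delta_{kl}, &&\text{TC: } c\gamma^{\max(k,l)},\\
&\text{DC: } c\gamma^{(k+l)/2}\rho^{|k-l|},\quad &&\text{SS: } c\Big(\frac{\gamma^{k+l+\max(k,l)}}2-\frac{\gamma^{3\max(k,l)}}6\Big),
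\end{aligned}\tag{1}
$$
with $c\ge0$, $0<\gamma<1$ and $|\rho|<1$. Define the data fit and complexity terms
$$q(z,P)=z^\top(P+V)^{-1}z,\qquad v(P)=\log\det(I+V^{-1}P).$$
For $\alpha>0$, let $F(z,P)=q(z,P)+\alpha v(P)$. Up to terms independent of $P$, the scaled EB cost of [1] is $F(\hat\theta^{\rm ML},P)$. The marginal likelihood corresponds to $\alpha=1$. Put
$$\mathcal M(z)=\Big\{P\in\mathcal P:\ F(z,P)\le\inf_{P'\in\mathcal P}F(z,P')+\alpha\Big\}.$$
An *EB estimator* is any measurable rule of the form
$$\hat\theta^{\rm EB}=\hat P(\hat P+V)^{-1}\hat\theta^{\rm ML},\qquad \hat P\in\mathcal M(\hat\theta^{\rm ML}).\tag{2}$$
This includes exact minimizers, and it remains meaningful when the infimum is not attained. Our results hold for every choice in (2).

### B. Motivating example

Take the DI kernel with $\alpha=1$ and $V=I/N$. Suppose that
$$\hat\theta^{\rm ML}=[1,0,\dots,0,t/\sqrt N]^\top,$$
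a delay followed by a faint echo. Letting $\gamma\to0$ with $c\gamma=1$ discards the echo and costs about $t^2+\log N$. To retain both coefficients, the prior variances must decay geometrically from about $1$ to no less than about $1/N$. This costs about $(n/2)\log N$.

We should therefore expect the echo to be discarded until $t^2$ reaches $(n/2-1)\log N$, although its standard error corresponds to $t=1$. Theorem 3 makes this informal calculation rigorous and shows that no system is worse to leading order.

### C. Measuring the worst case

Define the normalized MSE and its worst case by
$$
\operatorname{NMSE}(\theta_0)=\frac{\mathbb E\|\Phi(\hat\theta^{\rm EB}-\theta_0)\|^2}{\sigma^2},\qquad
\operatorname{WMSE}(R)=\sup_{\|\theta_0\|\le R}\operatorname{NMSE}(\theta_0),
$$
where $R=\infty$ is allowed. For the ML estimator, both quantities equal $n$. The parameter MSE used in [1] satisfies
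$$\lambda_{\min}(V)\operatorname{NMSE}(\theta_0)\le\mathbb E\|\hat\theta^{\rm EB}-\theta_0\|^2\le\lambda_{\max}(V)\operatorname{NMSE}(\theta_0).\tag{3}$$

## III. Worst-Case MSE for a General Kernel Family

### A. Finite sample sizes

Each kernel defines an ellipsoid $\{z:q(z,P)\le1\}$, whose volume is proportional to $e^{v(P)/2}$. Let
$$h(z)=\inf\{v(P):P\in\mathcal P,\ q(z,P)\le1\},\qquad \Lambda=\sup_{z\in\mathbb R^n}\,[h(2z)-h(z)].$$
By Assumption 2, $h$ is bounded on bounded sets. The *doubling constant* $\Lambda\in[0,\infty]$ measures how much more volume the family may need to cover $2z$ than to cover $z$.

**Theorem 1.** *Under Assumptions 1–2, every EB estimator satisfies*
$$\max\Big\{n,\ \frac{\alpha\Lambda}{16}-(2+4\alpha)n\Big\}\le\operatorname{WMSE}(\infty)\le2n+3\alpha(\Lambda+1).\tag{4}$$
*In particular, for $\alpha=1$,*
$$\frac{n+\Lambda}{113}\le\operatorname{WMSE}(\infty)\le5(n+\Lambda).$$
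*Whether $\Lambda$ is finite depends only on $\mathcal P$, and not on $\Phi$ or $\sigma^2$.*

No smoothness, compactness or uniqueness of the minimizer is required. When $\Lambda=\infty$, no input and no fixed $\alpha$ can make the worst case finite.

We first apply Theorem 1 to a kernel of fixed shape, as used in the simulations of [1].

**Corollary 1.1.** *Let $\mathcal P=\{cK:c\ge0\}$ with $K\succ0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Phi^\top\Phi K$. Under Assumption 1,*
$$n\log3\le\Lambda-\sum_{k=1}^n\log\frac{\lambda_k}{\lambda_n}\le n\log5.$$

The next result covers multiple kernels [14] and gives a repair for any family.

**Corollary 1.2.** *Let Assumptions 1–2 hold.*

1. *If $\mathcal P$ is closed under addition, then $\Lambda<\infty$.*
2. *The enlarged family $\{P+tV:P\in\mathcal P,\ t\ge0\}$ has $\Lambda\le n\log4$. For $\alpha=1$, it has $\operatorname{WMSE}(\infty)\le10n$.*

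Families whose log-variances are linear in the hyper-parameters can be classified completely.

**Corollary 1.3.** *Let $\mathcal P=\{\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_n}):\ell\in\mathcal L\}$, where $\mathcal L$ is a subspace containing $\mathbf 1$. Under Assumption 1, $\operatorname{WMSE}(\infty)$ is finite if and only if $\mathcal L$ is the space of all vectors that are constant on the blocks of some partition of $\{1,\dots,n\}$.*

### B. Large sample sizes

We now restrict the system to a ball and let $N$ grow.

**Assumption 3.** The order $n$, the family $\mathcal P$ and $\sigma^2$ are fixed, and $\Phi^\top\Phi/N\to\Sigma\succ0$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Polynomial images of such sets are semialgebraic, so all the families in (1) qualify. For DC, use $\sqrt\gamma$ as a parameter.

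**Theorem 2.** *Let Assumptions 1–3 hold and let $\mathcal P$ be semialgebraic. There is an index $\kappa=\kappa(\mathcal P,\Sigma)\in[0,n-1]$ such that, for all fixed $\alpha>0$ and $0<R<\infty$,*
$$\lim_{N\to\infty}\frac{\operatorname{WMSE}(R)}{\log N}=\alpha\kappa.$$
*Exactly one of the following cases occurs.*

1. *$\Lambda<\infty$, $\kappa=0$, and $\operatorname{WMSE}(\infty)$ is bounded in $N$.*
2. *$\Lambda=\infty$, $\kappa>0$, and $\operatorname{WMSE}(\infty)=\infty$ for every $N$.*

*For $\Sigma=I$, the family $\{cI:c>0\}\cup\{ce_1e_1^\top:c>0\}$ attains $\kappa=n-1$.*

By (3), the worst parameter MSE over a ball is thus either $O(1/N)$ or of exact order $(\log N)/N$. Intermediate orders such as $(\log\log N)/N$ cannot occur for these families.

**Remark 1.** Tuning by Stein's unbiased risk estimate (SURE) has no second case. Up to a constant and the factor $\sigma^2$, the scaled $\mathrm{SURE}_y$ cost of [1] for a regularized estimate $\hat\theta$ is
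$$\|V^{-1/2}(\hat\theta-\hat\theta^{\rm ML})\|^2+2\alpha\operatorname{Tr}[P(P+V)^{-1}].$$
Taking $P=cK$ with $K\succ0$ and $c\to\infty$ shows that its infimum is at most $2\alpha n$. A minimizer therefore has normalized MSE at most $(1+\sqrt{2\alpha})^2n$. See [15] for finer results on SURE tuning.

## IV. Exact Constants for the Standard Kernels

### A. Unrestricted hyper-parameters

**Theorem 3.** *Let $n\ge3$ and let $\mathcal P$ be the DI, TC, DC or SS family in (1). Then, for every $\Sigma\succ0$,*
$$\kappa(\mathcal P,\Sigma)=\frac{n-2}{2}.$$
*Under Assumption 1, these families have $\operatorname{WMSE}(\infty)=\infty$ for every $\alpha>0$.*

For a white input with $\Sigma=\sigma_u^2I$, Theorems 2–3 and (3) give
$$\sup_{\|\theta_0\|\le R}\frac{\mathbb E\|\hat\theta^{\rm EB}-\theta_0\|^2}{\mathbb E\|\hat\theta^{\rm ML}-\theta_0\|^2}\sim\alpha\Big(\frac12-\frac1n\Big)\log N.$$
For any $\Sigma$, the quantity whose pointwise limit defines the XMSE has a supremum of exact order $N\log N$ over the ball. On the full SS feasible set stated in [1], even the first-order equivalence of EB and ML fails uniformly, by an unbounded factor.

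**Remark 2.** The worst case is not monotone in the number of hyper-parameters. For the SS kernel with $n\ge3$ and $\alpha=1$, it is finite when only $c$ is tuned and infinite when $(c,\gamma)$ is tuned. It is at most $10n$ when the parameter $t$ of Corollary 1.2 is tuned as well.

### B. Restricted decay rates

Keeping $\gamma$ away from zero and one removes the logarithm. The worst-case ratio to ML then grows linearly in the model order.

**Theorem 4.** *Consider the DI, TC or SS family with $c\ge0$ and $\gamma\in[\gamma_-,\gamma_+]$, where $0<\gamma_-\le\gamma_+<1$ and $\alpha$ are fixed. Put $p=1$ for DI and TC, and $p=3$ for SS. Let $n\to\infty$ along models satisfying Assumption 1 and $\log\operatorname{cond}(\Phi^\top\Phi)=o(n)$. Then*
$$\frac{\operatorname{WMSE}(\infty)}{n^2}\to\alpha p\,\max\Big\{\frac12\log\frac1{\gamma_+},\ \frac18\log\frac1{\gamma_-}\Big\}.$$

The motivating example of [1] uses the SS kernel with $\gamma=0.95$ and $\alpha=1$. For that kernel, Theorem 4 gives a worst-case ratio to ML asymptotic to $\frac32\log(1/0.95)\,n\approx0.077n$.

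## V. Conclusion

For Gaussian regression with known noise variance and a kernel family with a free scale, a doubling constant determines the worst-case normalized MSE of marginal likelihood tuning up to constant factors. For semialgebraic families of fixed order, it separates a bounded loss from an exactly logarithmic one. The standard unrestricted kernels with $n\ge3$ incur the logarithmic loss, and one additional hyper-parameter removes it.

The exact constants concern the normalized MSE. They carry over to the parameter MSE for white inputs, while (3) gives only the order for other inputs. We have not treated local maximizers of the marginal likelihood, generalized cross-validation or an unknown noise variance.

## Appendix A

For $S\succ0$, any matrix $B$ and any $\psi\ne0$, we use the standard relations
$$
z^\top(S+BB^\top)^{-1}z=\min_y\big\{\|y\|^2+(z-By)^\top S^{-1}(z-By)\big\},\qquad
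z^\top S^{-1}z\ge\frac{(\psi^\top z)^2}{\psi^\top S\psi}.\tag{A.1}
$$
The substitution $(z,P,V)\mapsto(\sqrt c\,z,cP,cV)$ preserves $q$ and $v$, and hence $\Lambda$. The substitution $z\mapsto z/\sqrt\alpha$ reduces $\mathcal M$ to the case $\alpha=1$ and divides $q$ by $\alpha$.

### A.1. Reduction to the data fit term

Part 3 of the next lemma uses the usual monotonicity argument for proximal mappings [16].

**Lemma A.1.** *Let $P\in\mathcal M(z)$ and $r=V^{1/2}(P+V)^{-1}z$.*

1. *We have $q(z,P)-4\alpha n\le\|r\|^2\le q(z,P)$.*
2. *For every $\theta_0$, $\operatorname{NMSE}(\theta_0)^{1/2}\le\sqrt n+[\mathbb E\,q(\hat\theta^{\rm ML},\hat P)]^{1/2}$.*
3. *For every $d>0$, there is a $\theta_0$ with $\|V^{-1/2}(\theta_0-z)\|=d$ and*
$$\|r\|\le\sqrt{1+n/d^2}\,\operatorname{NMSE}(\theta_0)^{1/2}+d+\alpha/d.$$

*Proof.* After the change of coordinates $z\mapsto V^{-1/2}z$, we may take $V=I$. The estimate at $z$ is then $z-r$.

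1) In an eigenbasis of $P$, with eigenvalues $p_k$,
$$0\le q(z,P)-\|r\|^2=\sum_k\frac{p_kz_k^2}{(1+p_k)^2}\le2[q(z,P)-q(z,2P)].$$
Since $P\in\mathcal M(z)$, the bracket is at most $\alpha[v(2P)-v(P)+1]\le2\alpha n$.

2) This follows from part 1 and Minkowski's inequality.

3) Let $z'=z-w$, $P'\in\mathcal M(z')$ and $r'=(I+P')^{-1}z'$. Expanding the quadratic forms gives
$$F(z',P)\le F(z,P)-2r^\top w+\|w\|^2,\qquad F(z,P')\le F(z',P')+2r'^\top w+\|w\|^2.$$
Adding these and using the definition of $\mathcal M$, we obtain
$$r'^\top w\ge r^\top w-\|w\|^2-\alpha.$$
Choose a unit vector $\psi$ with $r=\|r\|\psi$, and set $\theta_0=z-d\psi$. We may assume that $\operatorname{NMSE}(\theta_0)$ is finite. Apply the last inequality with $z'=\hat\theta^{\rm ML}=\theta_0+\xi$ and $P'=\hat P$, where $\xi\sim\mathcal N(0,I)$. Then $w=d\psi-\xi$, and
$$\mathbb E[(r'-\xi)^\top w]\ge d\|r\|-d^2-\alpha.$$
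The estimation error is $\xi-r'$ and $\mathbb E\|w\|^2=d^2+n$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Proof of Theorem 1

*Upper bound.* Suppose $\Lambda<\infty$. Let $P\in\mathcal M(z)$ with $T=q(z,P)>0$. Then $h(z/\sqrt T)\le v(P)$, so $h(2z/\sqrt T)\le v(P)+\Lambda$. For each $\varepsilon>0$, some $P'\in\mathcal P$ therefore has $q(z,P')\le T/4$ and $v(P')\le v(P)+\Lambda+\varepsilon$. Comparing costs and letting $\varepsilon\to0$ yields
$$q(z,P)\le\tfrac43\alpha(\Lambda+1).\tag{A.2}$$
Lemma A.1(2) gives the upper bound in (4).

*Lower bound.* We claim that
$$0<t<\alpha[h(2y)-h(y)-1],\quad P\in\mathcal M(\sqrt t\,y)\quad\Longrightarrow\quad q(\sqrt t\,y,P)>t/4.\tag{A.3}$$
Indeed, the infimum of the cost at $\sqrt t\,y$ is at most $t+\alpha h(y)$. If the conclusion failed, then $q(2y,P)\le1$, and hence $\alpha h(2y)\le\alpha v(P)\le t+\alpha h(y)+\alpha$. This contradicts the choice of $t$.

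It follows that the supremum of $q(z,P)$ over $z$ and $P\in\mathcal M(z)$ is at least $\alpha(\Lambda-1)/4$. On the other hand, Lemma A.1(1) and (3) with $d^2=n+\alpha$ give
$$q(z,P)\le4\operatorname{WMSE}(\infty)+8(n+\alpha)+4\alpha n.$$
This proves the second lower bound in (4). The first is the minimaxity of $\hat\theta^{\rm ML}$ under the normalized loss [17, Ch. 5].

*Independence of $V$.* Suppose $b^{-1}V\preceq V'\preceq bV$, and let primes refer to $V'$. Then
$$b^{-1}q\le q'\le bq,\qquad |v'-v|\le n\log b.\tag{A.4}$$
For $b=4^m$ with $m$ a positive integer, this gives
$$h(2^{-m}z)-n\log b\le h'(z)\le h(2^mz)+n\log b.$$
Therefore
$$\Lambda'\le(2m+1)\Lambda+2n\log b,\tag{A.5}$$
and the roles of $V$ and $V'$ can be exchanged. ∎

### A.3. Proofs of Corollaries 1.1–1.3

*Corollary 1.1.* Change coordinates and rescale $K$ so that $V=I$ and $K=\operatorname{diag}(\mu_k)$, where $\mu_k=\lambda_k/\lambda_n\ge1$. If $q(z,cK)\le1$, then $q(2z,4(c+1)K)\le1$. The inequality $1+4(c+1)\mu_k\le5\mu_k(1+c\mu_k)$ gives the upper bound. For the lower bound, $h(e_n)=0$ and $h(2e_n)=\sum_k\log(1+3\mu_k)$. ∎

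*Corollary 1.2.* For part 1, choose $K\in\mathcal P$ and $b$ with $V\preceq K\preceq bV$. The matrix $P'=4(P+K)\in\mathcal P$ satisfies
$$4(P+V)\preceq P'+V\preceq(4b+1)(P+V).$$
Hence $\Lambda\le n\log(4b+1)$. For part 2, use $P'=4P+3V$ and then (4). ∎

*Corollary 1.3.* A partition gives a family closed under addition, so Corollary 1.2 applies.

For the converse, first suppose that $\mathcal L$ is closed under positive parts, and hence under entrywise minima. Put $i$ and $j$ in the same block if $\ell_i=\ell_j$ for all $\ell\in\mathcal L$. For each $j$ outside the block of $i$, some nonnegative vector in $\mathcal L$ equals one at $i$ and zero at $j$. The minimum of these vectors and $\mathbf 1$ is the indicator of the block of $i$. Thus $\mathcal L$ comes from a partition.

If $\mathcal L$ does not come from a partition, there is consequently an $\ell\in\mathcal L$ with $\ell^+\notin\mathcal L$. Then
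$$\delta=\min\Big\{\sum_k(\ell'_k-\ell_k^+):\ell'\in\mathcal L,\ \ell'\ge\ell^+\Big\}>0.$$
Take $V=I$ and $z_k^2=e^{t\ell_k^+}/n$ with $t>0$. The kernel with log-variances $t\ell$ shows that $h(z)\le t\sum_k\ell_k^++n\log2$. Fix an integer $m$ with $4^m\ge2n$. Any kernel with $q(2^mz,P)\le1$ has log-variances at least $t\ell^+$. Therefore
$$m\Lambda\ge h(2^mz)-h(z)\ge t\delta-n\log2.$$
Let $t\to\infty$ and apply Theorem 1. ∎

### A.4. Proof of Theorem 2

We use two published facts.

- A real function of one variable defined by a first-order formula in $+,\times,<,\exp$ and real constants is eventually monotone. This follows from Wilkie's theorem [18] and the monotonicity theorem for o-minimal structures [19].
- A function defined by such a formula without $\exp$ is semialgebraic. If it is also eventually positive, it is asymptotic to $cx^a$ as $x\to\infty$, for some $c>0$ and rational $a$ [19].

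For $U\succ0$, take $V=U$ and $\alpha=1$, and define
$$\tau_U(L)=\sup\{q(z,P):\|z\|^2\le e^L,\ P\in\mathcal M(z)\}.$$

*Step 1: existence of the index.* Let $P\in\mathcal M(z)$ and $T=q(z,P)$. Comparison with $(1+\|z\|^2)K$, for a fixed positive definite $K\in\mathcal P$, gives $T+v(P)\le n\log(1+\|z\|^2)+C$. Also,
$$e^{v(P)}\ge\lambda_{\max}(I+U^{-1}P)\ge\frac{1+z^\top U^{-1}z}{1+T}.$$
Hence, uniformly for $U$ in a compact set of positive definite matrices,
$$T-\log(1+T)\le(n-1)\log(1+\|z\|^2)+C.\tag{A.6}$$
The function $\tau_U(L)/L$ is defined by a formula of the first kind above, so it has a limit. By (A.6), the limit lies in $[0,n-1]$. Define $\kappa$ as this limit for $U=\Sigma^{-1}$.

*Step 2: perturbation of $U$.* Suppose $(1+\delta)^{-1}U\preceq U'\preceq(1+\delta)U$ and $\delta<\varepsilon<1$. Let $\|z\|^2\le e^L$, $P'\in\mathcal M'(z)$ and $P\in\mathcal M(\sqrt{1-\varepsilon}\,z)$. Put $T'=q'(z,P')$ and $T=q(z,P)\le\tau_U(L)/(1-\varepsilon)$. By (A.4),
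$$
\begin{aligned}
T'+v'(P')&\le(1+\delta)T+v'(P)+1,\\
(1-\varepsilon)T+v(P)&\le(1-\varepsilon)(1+\delta)T'+v(P')+1.
\end{aligned}
$$
Adding these and using $|v'-v|\le n\delta$, we get
$$(\varepsilon-\delta)\tau_{U'}(L)\le\frac{\varepsilon+\delta}{1-\varepsilon}\tau_U(L)+2+2n\delta.\tag{A.7}$$

In the original problem, let $Q_N(R)$ be the supremum of $q(z,P)$ over $\|z\|\le R$ and $P\in\mathcal M(z)$. By scaling,
$$Q_N(R)=\alpha\,\tau_{U_N}\Big(\log\frac{NR^2}{\alpha\sigma^2}\Big),\qquad U_N=N(\Phi^\top\Phi)^{-1}\to\Sigma^{-1}.$$
Apply (A.7) in both directions, letting first $N\to\infty$ and then $\varepsilon\to0$. We obtain $Q_N(R)/\log N\to\alpha\kappa$ for every finite $R>0$.

*Step 3: the risk.* Uniformly in $\|\theta_0\|\le R$, the event $\|\hat\theta^{\rm ML}\|>2R$ has probability $O(1/N)$. By (A.6), $\mathbb E[q(\hat\theta^{\rm ML},\hat P)^2]=O(\log^2N)$. The Cauchy–Schwarz inequality gives $\mathbb E\,q(\hat\theta^{\rm ML},\hat P)\le Q_N(2R)+o(1)$. By Lemma A.1(2), the upper limit of $\operatorname{WMSE}(R)/\log N$ is at most $\alpha\kappa$.

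For the lower limit, choose $\|z\|\le R/2$ and $P\in\mathcal M(z)$ with $q(z,P)\ge Q_N(R/2)-1$. For fixed $d$, the point $\theta_0$ in Lemma A.1(3) has norm at most $R$ when $N$ is large. The lower limit is therefore at least $\alpha\kappa/(1+n/d^2)$. Let $d\to\infty$.

*Step 4: the dichotomy.* Suppose $\Lambda<\infty$. Then (A.2) gives $\kappa=0$. Scaling and (A.5) show that $\Lambda$ is bounded in $N$, so $\operatorname{WMSE}(\infty)$ is bounded by Theorem 1.

Suppose $\Lambda=\infty$. Theorem 1 gives $\operatorname{WMSE}(\infty)=\infty$. Take $V=U=\Sigma^{-1}$ and $\alpha=1$. Since $e^{v(P)}$ is a polynomial in $P$, the function
$$x\mapsto\sup_{\|y\|^2\le x}e^{h(2y)}/e^{h(y)}$$
is semialgebraic. It is finite, nondecreasing and unbounded, so it grows like a positive power. Thus there is a $\beta>0$ such that, for all large $L$, some $y$ with $\|y\|^2\le e^L$ has $h(2y)-h(y)>\beta L+1$. By (A.3),
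$$\tau_U(L+\log(\beta L))\ge\beta L/4.$$
Hence $\kappa\ge\beta/4>0$.

*Step 5: attainment.* The case $n=1$ is trivial. For $n\ge2$ and $U=I$, take $z=e^{L/2}e_1+te_n$ with $t^2=(n-1)L-n\log n-4$ and $L$ large. The kernel $e^Le_1e_1^\top$ costs at most $t^2+L+2$. Every $cI$ costs at least
$$\frac{e^L}{1+c}+n\log(1+c)\ge nL-n\log n=t^2+L+4.$$
All members of $\mathcal M(z)$ are therefore multiples of $e_1e_1^\top$, and they have $q(z,P)\ge t^2$. ∎

### A.5. Comparison of the standard kernels

Write $D(\ell)=\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_n})$. Call $\ell$ a *line of slope* $s\ge0$ if $\ell_k=\ell_1-s(k-1)$. For $n\ge3$, let $B=[\mathbf 1,m,e_3,\dots,e_n]$ with $m=[1,\dots,n]^\top$. This matrix is invertible. The proof below starts from the known representations of the kernels in [2], [20].

**Lemma A.2.** *Let $c>0$, and let $p$ be as in Theorem 4.*

1. *For DI, TC and SS with $\gamma\le\gamma_+<1$, we have $P\asymp D(\ell)$, where $e^{\ell_k}=c\gamma^{pk}$. The constant depends only on $\gamma_+$.*
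2. *For TC and SS with $\gamma\ge1/2$ and $n\ge3$, we have $P\asymp BD(\ell)B^\top$. With $a=\log c$ and $\nu=-\log(1-\gamma)$,*
$$\ell=(a,a-\nu,\dots,a-\nu)\ \text{for TC},\qquad \ell=(a,a-2\nu,a-3\nu,\dots,a-3\nu)\ \text{for SS}.$$
3. *For DC, we have $P\asymp e^agg^\top+D(\ell)$, where $e^a=c\gamma$, $e^{\ell_k}=(1-\rho^2)c\gamma^k$ and $g_k=(\pm\sqrt\gamma)^{k-1}$. The sign is that of $\rho$, and is arbitrary if $\rho=0$.*

*The constants in parts 2 and 3 depend only on $n$.*

*Proof.* 1) For DI there is equality. Put $r=\sqrt\gamma$. The matrix $D(\ell)^{-1/2}PD(\ell)^{-1/2}$ is Toeplitz, with entries $r^{|k-l|}$ for TC and $r^{|k-l|}/2-r^{3|k-l|}/6$ for SS. The corresponding spectral densities are $\phi_r$ and $\phi_r/2-\phi_{r^3}/6$, where
$$\phi_r(\omega)=\frac{1-r^2}{1-2r\cos\omega+r^2}.$$
The ratio $\phi_r/\phi_{r^3}$ is monotone in $\cos\omega$, with minimum $(1-r+r^2)/(1+r+r^2)>1/3$. Both densities are therefore bounded above and away from zero for $0\le r\le\sqrt{\gamma_+}$. The eigenvalues obey the same bounds.

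2) Put $\varepsilon=1-\gamma$, and let $\mathbf 1_j=e_1+\dots+e_j$. For TC,
$$P/c=\gamma^n\mathbf 1\mathbf 1^\top+\varepsilon\sum_{j<n}\gamma^j\mathbf 1_j\mathbf 1_j^\top\asymp\mathbf 1\mathbf 1^\top+\varepsilon I.$$
For SS, $x^\top Px/c=\int_0^1f(t)^2dt$ with $f(t)=\sum_kx_k(\gamma^k-t)^+$. On $[0,\gamma^n]$, the function $f$ is affine, and the integral is comparable to $(\mathbf 1^\top x)^2+f(\gamma^n)^2$. Here
$$f(\gamma^n)=\varepsilon(n\mathbf 1-m)^\top x+O(\varepsilon^2\|x\|).$$
On $[\gamma^n,\gamma]$, it is piecewise affine with knot spacings comparable to $\varepsilon$, so the integral is comparable to $\varepsilon\sum_jf(\gamma^j)^2$. The map from $(x_k)_{k<n}$ to $(f(\gamma^j)/\varepsilon)_{j\ge2}$ is triangular, with bounded entries and diagonal bounded away from zero. This part is thus comparable to $\varepsilon^3\sum_{k<n}x_k^2$. Altogether,
$$P/c\asymp\mathbf 1\mathbf 1^\top+\varepsilon^2mm^\top+\varepsilon^3I.$$
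Both claims follow from $I\asymp BB^\top$.

3) Put $\delta=1-\rho^2$. We have $[\rho^{|k-l|}]=J\operatorname{diag}(1,\delta,\dots,\delta)J^\top$, where $J$ is lower triangular with entries $\rho^{k-l}$. Both $J$ and $J^{-1}$ are uniformly bounded, so this matrix is comparable to $Je_1(Je_1)^\top+\delta I$. The vector $Je_1$ differs from $((\pm1)^{k-1})_k$ by $O(\delta)$, so it may be replaced by that vector. Multiplying on both sides by $\operatorname{diag}(\sqrt{c\gamma^k})$ proves the claim. ∎

### A.6. Proof of Theorem 3

Take $V=U=\Sigma^{-1}$ and $\alpha=1$. Constants may depend on $n$ and $U$. We call a kernel *type 1*, *2* or *3* according to the part of Lemma A.2 used for it. Type 1 covers DI, and TC and SS with $\gamma\le1/2$.

Bounded changes of $s$ in type 1, or of $\nu$ in type 2, affect only constants. Hence each family contains a matrix comparable to $D(\ell)$ for every line, and type 2 is available for every $\nu\ge0$. Type 3 is available for either sign, every $s>0$ and every $\ell_1\le a$.

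For types 1 and 2, put $y=z$ and $y=B^{-1}z$, respectively. With $T=q(z,P)$,
$$v(P)=\sum_k\ell_k^++O(1),\qquad y_k^2\le CTe^{\ell_k^+}.\tag{A.8}$$
This also holds for $P=0$, with $\ell=0$ and $y=z$.

For type 3, $P+U\asymp e^agg^\top+D(\ell^+)$. The latter matrix has determinant
$$e^{\sum_k\ell_k^+}\Big(1+\sum_ke^{a-s(k-1)-\ell_k^+}\Big),$$
and the largest term of the inner sum has $k=1$. Together with (A.1), this gives
$$v(P)=a^++\sum_{k\ge2}\ell_k^++O(1),\qquad z=Ag+w,\quad A^2\le CTe^a,\quad w_k^2\le CTe^{\ell_k^+}.\tag{A.9}$$

**Upper bound.** Let $L\ge1$, $\|z\|^2\le e^L$ and $P\in\mathcal M(z)$. It suffices to find a positive definite $P'\in\mathcal P$ with
$$z^\top P'^{-1}z\le C(1+T),\qquad v(P')\le v(P)+\tfrac{n-2}2L+C.\tag{A.10}$$
Indeed, comparison with $C(1+T)P'$ then gives $T\le\frac{n-2}2L+n\log(1+T)+C$, and hence $\kappa\le(n-2)/2$.

For types 1 and 2, we have $y_k^2\le C(1+T)e^{f_k}$, where $f_k=\min(\ell_k^+,L)$. We thus need an $\ell'\ge f$ of the same type whose *gap* $\sum_k(\ell_k'-\ell_k^+)$ is at most $(n-2)L/2$.

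*Type 1.* Let $\bar f$ be the least concave majorant of the points $(k,f_k)$ on $[1,n]$. It is nonincreasing. Let $\ell'$ be a supporting line at $\mu=(n+1)/2$, so that $\sum_k\ell'_k=n\bar f(\mu)$. Write
$$\bar f(\mu)=\omega f_i+(1-\omega)f_j,\qquad \mu=\omega i+(1-\omega)j,$$
with integers $i\le\mu\le j$ and $0\le\omega\le1$.

If $f_j>0$, then $f_i\le\ell_i$ and $f_j\le\ell_j$, so $n\bar f(\mu)\le\sum_k\ell_k$ and the gap is nonpositive. It is also nonpositive if $f_i=0$. In the remaining case $f_i>f_j=0$, we have
$$\omega=\frac{j-\mu}{j-i}\le\frac{n-1}{2(n-i)},\qquad \sum_k\ell_k^+\ge\sum_{k\le2i-1}\ell_k\ge(2i-1)f_i.$$
The gap is then at most
$$f_i\Big[\frac{n(n-1)}{2(n-i)}-(2i-1)\Big].$$
The bracket is convex in $i\in[1,\mu]$, with endpoint values $(n-2)/2$ and $0$. This proves the required bound.

*Type 2.* For TC, take $\ell'=\ell^+$. For SS, take $\ell'=\ell$ if $a\ge3\nu$. Otherwise $3\ell_2^+\le a^+$, and we take
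$$\ell'=(a',a'/3,0,\dots,0),\qquad a'=\max(f_1,3\ell_2^+)\le a^+.$$
The gap is at most $a'/3-\ell_2^+\le L/3\le(n-2)L/2$.

*Type 3.* Since $A=z_1-w_1$, we also have $A^2\le C(1+T)e^{\max(L,\ell_1)}$. If $\ell_1\ge L$ or $a\le0$, then $z_k^2\le C(1+T)e^{\ell_k^+}$ and $v(P)\ge\sum_k\ell_k^+-C$. The argument for type 1 applies.

Otherwise put $a'=\min(a,L)>0$. Then $\ell_1\le a'$ and $A^2\le C(1+T)e^{a'}$. There are two cases.

- If $s(n-1)\ge a'$, take $P'\asymp D(\ell')$ with $\ell_k'=a'(n-k)/(n-1)$. This line dominates both $\ell_k^+$ and $a'-s(k-1)$. Moreover, $v(P')-v(P)\le na'/2-a'+C$. Hence (A.10) holds.
- If $s(n-1)<a'$, take $P'\asymp e^{a'}gg^\top+D(\ell')$ with $\ell_k'=\max(\ell_k,s(n-k))$. This is a line of slope $s$ with $\ell'\ge\ell^+$ and $\ell_1'\le a'$. The first bound in (A.10) follows from (A.1). The second follows from (A.9) and $\sum_{k\ge2}s(n-k)\le(n-2)L/2$.

**Lower bound.** Fix $0<b<(n-2)/2$, let $L\to\infty$, and take
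$$z=e^{L/2}e_1+\sqrt{bL}\,Ue_n/\sqrt{U_{nn}}.$$
Each family has $e^Le_1e_1^\top$ as a limit point, obtained as $\gamma\to0$. By (A.1), every $P\in\mathcal M(z)$ therefore satisfies
$$T+v(P)\le(1+b)L+C,\qquad\text{where }1+b<n/2.\tag{A.11}$$
In particular $T=O(L)$, which excludes $P=0$.

Since $n\ge3$, the vector $e_1$ is not in the span of $\mathbf 1$ and $m$. For type 2, some $k\ge3$ thus has $y_k^2\ge e^L/C$. Then (A.8) gives $v(P)\ge nL-O(\log L)$, contradicting (A.11).

Type 1 is comparable to type 3 with $a=\ell_1$, so we may use (A.9) in all remaining cases. We have $z_1^2\ge e^L/C$ and $z_2^2=O(L)$. The identities $z_1=A+w_1$ and $g_2z_1=z_2-w_2+g_2w_1$ give $a^+\ge L'$ and $\ell_2^+\ge L'-s$, where $L'=L-C\log L$. Hence
$$\ell_k^+\ge L'-s(k-1),\qquad k\ge2.$$
If $s$ were bounded along a subsequence, we would get $v(P)\ge nL'-C$. If $\ell_n$ were bounded below along a subsequence, we would also have $\ell_k^+\ge s(n-k)-C$. A convex combination of the two bounds on $\ell_k^+$ would give
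$$\ell_k^+\ge L'\,\frac{n-k}{n-1}-C,$$
and so $v(P)\ge nL'/2-C$. Both conclusions contradict (A.11). Thus $s\to\infty$ and $\ell_n\to-\infty$.

Let $\psi=e_n-g_2e_{n-1}$. Then $\psi^\top g=0$, $\psi_1=0$, $\psi\to e_n$ and $\psi^\top P\psi\le Ce^{\ell_n}\to0$. By (A.1),
$$T\ge\frac{(\psi^\top z)^2}{\psi^\top(P+U)\psi}=(b+o(1))L.$$
Since $\|z\|^2\le2e^L$ for large $L$, we get $\kappa\ge b$. This proves $\kappa=(n-2)/2$. Finally, $\kappa>0$ and (A.2) imply $\Lambda=\infty$, so Theorem 1 gives the last assertion. ∎

### A.7. Proof of Theorem 4

Put $s_-=p\log(1/\gamma_+)$, $s_+=p\log(1/\gamma_-)$ and $\Gamma=\max(s_-/2,s_+/8)$. By Lemma A.1 with $d=n^{3/4}$, it suffices to show that the supremum of $T=q(z,P)$ over $z$ and $P\in\mathcal M(z)$ is $(\alpha\Gamma+o(1))n^2$.

By scaling, take $\alpha=1$ and $\lambda_{\max}(V)=1$, so that $\lambda_{\min}(V)=e^{-o(n)}$. By Lemma A.2(1), the nonzero kernels correspond to the lines with slope $s\in[s_-,s_+]$. Uniformly over the family,
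$$P+V\preceq CD(\ell^+),\qquad v(P)=\sum_k\ell_k^++o(n^2),$$
with $C$ independent of $n$. For $P=0$, these relations hold with any such line having $\ell_1=0$.

*Upper bound.* If $\ell_n\ge0$, put $\ell'=\ell$. Otherwise, put $a=\ell_1^+$ and
$$\ell_k'=s'(n-k),\qquad s'=\max\Big(s_-,\frac a{n-1}\Big)\le s_+.$$
In this second case, $\ell'\ge\ell^+$ by convexity, and $\sum_k\ell_k^+\ge a^2/(2s_+)$. Therefore
$$\sum_k(\ell_k'-\ell_k^+)\le\max\Big\{\frac{s_-n^2}2,\ \frac{an}2-\frac{a^2}{2s_+}\Big\}\le\Gamma n^2.$$
In both cases $z^\top D(\ell')^{-1}z\le CT$. Comparison with $C(1+T)$ times the kernel corresponding to $\ell'$ gives
$$T\le\Gamma n^2+n\log(1+T)+o(n^2).$$
Hence $T\le(\Gamma+o(1))n^2$.

*Lower bound.* Fix $0<b<\Gamma$ and take $z=Ae_1+n\sqrt b\,Ve_n/\sqrt{V_{nn}}$, with $A$ chosen below. We show that, for large $n$, every $P\in\mathcal M(z)$ has $P_{nn}<V_{nn}/n$. If this failed along a subsequence, then $\ell_n\ge-o(n)$ along it.

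- If $\Gamma=s_-/2$, take $A=0$. Comparison with the zero kernel gives $v(P)\le bn^2+1$. But $\ell_n\ge-o(n)$ implies $v(P)\ge s_-n^2/2-o(n^2)$, a contradiction.
- If $\Gamma=s_+/8$, take $A^2=e^{s_+n/2}$. Compare with the line of slope $s_+$ and first entry $s_+n/2$. By (A.1), $T+v(P)\le(b+s_+/8+o(1))n^2$. Since $T=O(n^2)$ and $z_1=A+O(n)$, we must have $\ell_1\ge s_+n/2-o(n)$. Thus $v(P)\ge n(\ell_1+\ell_n)/2-o(n^2)\ge s_+n^2/4-o(n^2)$, again a contradiction.

By (A.1), $T\ge z_n^2/(P_{nn}+V_{nn})\ge bn^2/(1+1/n)$. Let $b\uparrow\Gamma$. ∎
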